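# A Square-Root Law, Sharp up to a Logarithm, for Predetermined Periodic Inertia in Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much an equilibrium seeking algorithm can gain from using inertia only periodically. A cycle applies a base operator $p$ times and then jumps to an affine combination of the iterates of that cycle. The coefficients are fixed in advance, but they may be unbounded, of either sign, and different in every cycle. For every schedule of $m$ cycles, hence $n=pm$ iterations, we exhibit a firmly nonexpansive map of the plane with final residual $\Omega(1/(\sqrt{np}\,\ln(m+1)))$. If $m\ge400\ln p$, an explicit schedule attains $O(1/\sqrt{np})$ on all firmly nonexpansive maps. Thus no bounded period improves the exponent $1/2$, although period two attains $O(1/n)$ on affine maps. Averaged over the stopping cycle, the upper bound also holds for distributed generalized Nash equilibrium (GNE) seeking in strongly monotone games under partial-decision information, once $p$ exceeds a problem-dependent constant.

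**Keywords:** generalized Nash equilibrium; alternating inertia; lower bound; convergence rate; partial decision

## 1. Introduction

Many fixed-step algorithms for multi-player games iterate an averaged operator $T$, obtained by splitting the equilibrium conditions [1–3]. Their progress is measured by the residual $\|x-Tx\|$, which decays like $n^{-1/2}$ in the worst case.

Inertia can speed up such iterations, at a cost in computation and storage. Building on the alternated inertia of Iutzeler and Hendrickx [4], Feng, Xu and Cao [5] used it only at every other step of the distributed algorithm of Pavel [2]. They proved convergence and observed a numerical gain. The trade-off that motivates their work was left unquantified: what is the best rate when inertia is used once every $p$ steps?

If information is carried along the whole run, the optimal residual is of order $1/n$ [6–8]. For stationary methods that pass a single vector from step to step, bilinear games give a lower bound of order $n^{-1/2}$ [9]. Time-varying coefficients escape that argument. They accelerate gradient descent on all smooth convex functions [10]. They also accelerate the extragradient method on biaffine games, as shown by Wu, Zheng, Cai and Luo [11], who ask whether this extends to nonlinear monotone problems. For periodic inertia, period two already attains $1/n$ on every affine firmly nonexpansive map (Section 5). A lower bound must therefore be nonlinear.

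In this paper we determine, up to a logarithm, the minimax residual of predetermined periodic inertia on firmly nonexpansive maps.

- The main result, Theorem 1, is the lower bound $\Omega(1/(p\sqrt m\ln(m+1)))$ for $m$ cycles of period $p$. It needs no sign, size or stability condition on the coefficients, and it holds in two-player games.
- Theorem 2 gives the upper bound $O(1/(p\sqrt m))$ for $m\ge400\ln p$. At equal iteration counts, period $p$ is thus worth a factor $\sqrt p$, up to the logarithm.
- Theorem 3 extends an averaged form of the upper bound, for large enough $p$, to the operator of [2,5], which is only known to be restricted averaged.

Using a kink to make a long step overshoot is familiar from lower bounds for gradient descent [12–14]. Here a self-similar family of kinks is combined with a slow rotation. The bad orbit is found by a covering argument, in the spirit of interval dynamics [15], and this is what allows arbitrary signs. The upper bound uses the transportation formula for enlargements [16] and geometrically changing scales, as in recursive regularization [17].

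Section 2 collects background, and Section 3 formulates the problem. Section 4 proves the lower and upper bounds. Section 5 contrasts affine and nonlinear operators, and Section 6 concludes.

*Notations:* $\mathrm{col}$ stacks vectors, $\otimes$ is the Kronecker product, and $\langle x,y\rangle_\Phi=\langle\Phi x,y\rangle$. We identify $\mathbf R^2$ with $\mathbf C$, with imaginary unit $\mathrm i$. The symbols $c_*$ and $C$ denote positive absolute constants, which are not optimized.

## 2. Preliminary

### 2.1. Operator Theory

We use standard facts from [18]. An operator $T$ on a real Hilbert space is *firmly nonexpansive* if $2T-\mathrm{Id}$ is nonexpansive. Equivalently, $T=(\mathrm{Id}+\mathcal M)^{-1}$ for a maximally monotone $\mathcal M$. For such an $\mathcal M$, every $y$ and every $t>0$, Minty's theorem gives $(u,v)\in\operatorname{gra}\mathcal M$ with $u+tv=y$. The normal cone and the projection of a closed convex set $\Omega$ are $N_\Omega$ and $P_\Omega$.

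### 2.2. Graph Theory

Players communicate over a weighted graph with Laplacian $L$ and weighted degrees $\deg_i$. If the graph is undirected and connected, the second smallest eigenvalue $s_2(L)$ is positive.

## 3. Game Formulation

Player $i\in\{1,\dots,N\}$ minimizes $J_i(x_i,x_{-i})$ over $x_i\in\Omega_i$, subject to $\sum_iA_ix_i\le\sum_ib_i$. Let $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$. A *variational GNE* (v-GNE) solves the variational inequality of $F$ on the feasible set.

Under partial-decision information, player $i$ keeps an estimate $\mathbf x_i$ of the whole profile. Its own block is its true action. Let $\mathcal R$ select the true actions from $\mathbf x=\mathrm{col}(\mathbf x_i)$, and let $\mathbf F(\mathbf x)=\mathrm{col}(\nabla_{x_i}J_i(\mathbf x_i))$.

**Assumption 1.** *Each $J_i$ is convex and continuously differentiable in $x_i$. Each $\Omega_i$ is compact and convex. The feasible set is nonempty and satisfies Slater's condition.*

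**Assumption 2.** *$F$ is $\mu_F$-strongly monotone and $\theta_0$-Lipschitz, and $\mathbf F$ is $\theta$-Lipschitz.*

**Assumption 3.** *The graph is connected and undirected.*

Put $\Omega=\prod_i\Omega_i$, $\mathbf A=\mathrm{diag}(A_i)$ and $\mathbf b=\mathrm{col}(b_i)$. Let $\mathbf L$ denote $L\otimes I$ of the appropriate size, and $N_+$ the normal cone of the nonnegative orthant. For $\varpi=\mathrm{col}(\mathbf x,\mathbf z,\boldsymbol\lambda)$ define

$$
\mathfrak A\varpi=\begin{bmatrix}\mathcal R^\top N_\Omega(\mathcal R\mathbf x)+\mathcal R^\top\mathbf A^\top\boldsymbol\lambda\\-\mathbf L\boldsymbol\lambda\\N_+(\boldsymbol\lambda)-\mathbf A\mathcal R\mathbf x+\mathbf L\mathbf z\end{bmatrix},\quad
\mathfrak B\varpi=\begin{bmatrix}\mathcal R^\top\mathbf F(\mathbf x)+c\mathbf L\mathbf x\\0\\\mathbf L\boldsymbol\lambda+\mathbf b\end{bmatrix},\quad
\Phi=\begin{bmatrix}\boldsymbol\tau^{-1}&0&-\mathcal R^\top\mathbf A^\top\\0&\boldsymbol\nu^{-1}&\mathbf L\\-\mathbf A\mathcal R&\mathbf L&\boldsymbol\sigma^{-1}\end{bmatrix}.
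$$

The diagonal matrices $\boldsymbol\tau,\boldsymbol\nu,\boldsymbol\sigma$ hold the positive local step-sizes. One distributed iteration of [2,5] is

$$T_{\rm G}=(\mathrm{Id}+\Phi^{-1}\mathfrak A)^{-1}(\mathrm{Id}-\Phi^{-1}\mathfrak B).$$

Let $\mathcal E$ be the subspace of those $\varpi$ whose estimates $\mathbf x_i$ all agree.

**Lemma 1** ([2], Section V)**.** *Suppose that Assumptions 1–3 hold and $c\,s_2(L)>(\theta+\theta_0)^2/(4\mu_F)+\theta$. Then $\mathfrak A$ is maximally monotone. The operator $\mathfrak A+\mathfrak B$ has zeros, and at each zero every $\mathbf x_i$ is the v-GNE. There are $\beta,\bar\mu>0$ such that*

$$\langle\mathfrak B\varpi-\mathfrak Bu,\varpi-u\rangle\ge\max\{\beta\|\mathfrak B\varpi-\mathfrak Bu\|^2,\ \bar\mu\|\mathbf x-\mathbf x_u\|^2\}\tag{1}$$

*for all $\varpi$ and all $u\in\mathcal E$, where $\mathbf x_u$ is the first block of $u$. Moreover, for $\delta>0$, we have $\Phi\succeq\delta I$ if*

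$$\tau_i^{-1}\ge\|A_i^\top\|_\infty+\delta,\qquad\nu_i^{-1}\ge2\deg_i+\delta,\qquad\sigma_i^{-1}\ge\|A_i\|_\infty+2\deg_i+\delta.\tag{2}$$

We study the following way of adding inertia to a base operator $T$.

**Definition 1.** *A schedule of period $p$ with $m$ cycles is a real array $(c_{jk})$ with $\sum_{k=0}^pc_{jk}=1$ for every $j$. It generates*

$$x_j=\sum_{k=0}^pc_{jk}\,T^kx_{j-1},\qquad j=1,\dots,m.\tag{3}$$

Both algorithms of [5] repeat the cycle $x\mapsto(1+\rho)T^2x-\rho Tx$, the inertial one being observed at its extrapolated points. Definition 1 also includes arbitrary relaxation schedules, periodic multi-step inertia, restarted averaging and Lookahead [19].

## 4. The Rate of Periodic Inertia

### 4.1. A Lower Bound for All Schedules

Consider one cycle $\mathcal Cx=\sum_kc_ky_k$, where $y_k=T^kx$. Put

$$g_k=y_k-y_{k+1},\qquad B_i=\sum_{k>i}(k-i)c_k,\qquad H=B_0,\qquad D=\max_{1\le i<p}|B_i|,$$

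with $D=0$ if $p=1$. Two summations by parts give

$$\mathcal Cx=x-Hg_0-\sum_{i=1}^{p-1}B_i(g_i-g_{i-1}).\tag{4}$$

So $H$ is the net step of the cycle, and $D$ is its sensitivity to a change in the residual.

The hard operators have two parameters, subject to

$$0<\mu\le\omega,\qquad p\omega^2\le10^{-4}\mu.\tag{5}$$

In particular, $p\mu\le p\omega\le10^{-4}$. Let $\varphi(r)=\mu2^l$ for $2^l<r\le2^{l+1}$, $l\in\mathbf Z$. The function $V(x)=\int_0^{|x|}\varphi$ is convex on $\mathbf C$. Define

$$T_{\mu,\omega}=(\mathrm{Id}+\mathrm i\omega\,\mathrm{Id}+\partial V)^{-1}.$$

This map is firmly nonexpansive, fixes $0$, and commutes with rotations. The next lemma says that a cycle with large $H$ or $D$ expands discs, while any other cycle contracts them only by a controlled amount.

**Lemma 2.** *Assume (5) and let $T=T_{\mu,\omega}$. For every $R>0$, the image of $\{|x|\le R\}$ under $\mathcal C$ contains $\{|x|\le e^\chi R\}$, where*

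$$\chi=\begin{cases}1,&\max\{\mu D,\omega|H|\}\ge400,\\10^{-5}\omega^2H^2-8\mu(p+|H|)-12p\omega^2D,&\text{otherwise.}\end{cases}$$

*Moreover, $|x-Tx|\ge\omega|x|/\sqrt2$ for all $x$.*

**Proof.** The map $\mathcal C$ is continuous, fixes $0$ and commutes with rotations. The image is therefore a closed disc centered at $0$. Call its radius $aR$.

(i) *Expansion of a cycle.* Let $x\ne0$ and $u_k=y_{k+1}/|y_{k+1}|$. By the definition of $T$,

$$g_k=f_ku_k+\mathrm i\omega y_{k+1}=\zeta_ky_{k+1},\qquad\zeta_k=\frac{f_k}{|y_{k+1}|}+\mathrm i\omega,\qquad\frac\mu2\le\operatorname{Re}\zeta_k\le\mu.$$

Here $f_k=\varphi(|y_{k+1}|)$ unless $|y_{k+1}|$ is a power of two. Since $y_k=(1+\zeta_k)y_{k+1}$, we have

$$1+\mu/2\le|y_k|/|y_{k+1}|\le e^{2\mu},\qquad|u_k-u_{k-1}|\le\omega,\qquad|g_k|\le\sqrt2\,\omega|x|.\tag{6}$$

In the identity

$$g_i-g_{i-1}=(f_i-f_{i-1})u_i+f_{i-1}(u_i-u_{i-1})-\mathrm i\omega g_i,$$

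the last two terms have total modulus at most $3\omega^2|x|$. Put $s=\zeta_0/(1+\zeta_0)$, so that $g_0=sx$. Then (4) gives

$$\Big|\mathcal Cx-(1-Hs)x-\sum_{i=1}^{p-1}B_i(f_{i-1}-f_i)u_i\Big|\le3p\omega^2D|x|.\tag{7}$$

From $\omega\le|\zeta_0|\le\sqrt2\omega$ and $1\le|1+\zeta_0|\le\sqrt2$ we get

$$\frac\omega{\sqrt2}\le|s|\le\sqrt2\,\omega,\qquad0<\operatorname{Re}s\le\mu+2\omega^2\le2\mu,\qquad\frac{\operatorname{Im}s}{|s|}\ge\frac12.\tag{8}$$

The first inequality proves the last claim of the lemma.

(ii) *A run that meets no kink.* If $[e^{-2p\mu}R,R]$ contains a power of two, let $|x|$ be that power. Otherwise let $|x|=R$. In both cases (6) shows that $f_0=\dots=f_{p-1}$. By (7),

$$e^{2p\mu}a\ge|1-Hs|-3p\omega^2D.\tag{9}$$

As $H$ is real, (8) gives $|1-Hs|\ge1/2$. Hence

$$1+\tfrac12\omega^2H^2\le|1-Hs|^2+4\mu|H|\le|1-Hs|^2e^{16\mu|H|}.$$

Suppose that $\max\{\mu D,\omega|H|\}<400$. Then $6p\omega^2D\le1/2$ by (5), so the right side of (9) is at least

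$$|1-Hs|(1-6p\omega^2D)\ge|1-Hs|e^{-12p\omega^2D}.$$

Concavity of the logarithm gives $\frac12\ln(1+\omega^2H^2/2)\ge10^{-5}\omega^2H^2$ for $\omega|H|<400$. Therefore $a\ge e^\chi$ in this case.

For arbitrary $H$ and $D$, (5), (8) and (9) give

$$\omega|H|\le4a+2+10^{-3}\mu D.\tag{10}$$

(iii) *A run that meets one kink.* Suppose that $D>0$. Choose $1\le i<p$ with $|B_i|=D$, and a power of two $r\in(R/4,R/2]$. Choose $y_{i+1}$ with $r/(1+\mu/2)<|y_{i+1}|<r$. Since $T$ is onto, there is an $x$ with $T^{i+1}x=y_{i+1}$. By (6),

$$2r>|y_0|>\dots>|y_i|>r>|y_{i+1}|\ge|y_p|>r/2.$$

Thus $R/4<|x|<R$. The only nonzero difference in (7) is $f_{i-1}-f_i=\mu r/2\ge\mu|x|/4$. It follows that

$$4a\ge\tfrac14\mu D-1-2\omega|H|-10^{-3}\mu D.$$

This is trivially true when $D=0$. Together with (10), it yields $\max\{\mu D,\omega|H|\}\le50a+25$. If this maximum is at least $400$, then $a>e$. $\square$

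It remains to choose one pair $(\mu,\omega)$ for which the expanding cycles compensate for all the others.

**Theorem 1.** *Let $p,m\ge1$ and $R>0$. For every schedule of period $p$ with $m$ cycles, there are a firmly nonexpansive $T:\mathbf R^2\to\mathbf R^2$ with unique fixed point $0$, and a point $x_0$ with $\|x_0\|\le R$, such that*

$$\|x_m-Tx_m\|\ge\frac{c_*R}{p\sqrt m\,\ln(m+1)}.$$

**Proof.** Let $H_j,D_j$ be the parameters of cycle $j$. Let $\Lambda$ be the least positive integer with $2^\Lambda\ge2^{74}m\Lambda^2$. Then $\Lambda\ge74$. By minimality, $2^\Lambda\le2^{75}m\Lambda^2$, so $\Lambda=O(\ln(m+1))$. Put

$$\bar\omega=\frac{2^{-\Lambda/2}}{100p}=\Omega\Big(\frac1{p\sqrt m\ln(m+1)}\Big).\tag{11}$$

(i) *Choice of scale.* For $l=0,\dots,\Lambda$, define $\mu_l=2^{-l}/p$, $\omega_l=\max\{\mu_l,\bar\omega\}$, and

$$I_l=\{j:\max\{\mu_lD_j,\omega_l|H_j|\}\ge400\},\qquad U_l=mp+\sum_{j\notin I_l}|H_j|.$$

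As $l$ grows, $I_l$ shrinks and $U_l$ is nondecreasing. Call $l$ *active* if $|I_l|\ge2^{20}\mu_lU_l$. Since $|I_l|\le m$ and $U_l\ge mp$, an active index is at least $20$.

Let $h$ be the smallest active index, or $h=\Lambda$ if there is none. Write $\mu,\omega,I,U$ for the quantities with index $h$. Condition (5) holds, because $p\mu\le2^{-20}$ and $p\bar\omega^2=10^{-4}\mu_\Lambda$.

Let $j\notin I$. If $j\notin I_0$, then $D_j<400p$. Otherwise $j\in I_l\setminus I_{l+1}$ for some $l<h$, and $D_j<800/\mu_l$. Such an $l$ is inactive, so $|I_l|<2^{20}\mu_lU$. Consequently,

$$\sum_{j\notin I}D_j\le400mp+800\cdot2^{20}hU\le2^{30}hU.$$

For $T=T_{\mu,\omega}$, the exponents of Lemma 2 therefore satisfy

$$\sum_j\chi_j\ge|I|-8\mu U-2^{34}hp\omega^2U+10^{-5}\omega^2\sum_{j\notin I}H_j^2.\tag{12}$$

(ii) *The sum is at least $-1$.* Suppose first that $\mu\ge\bar\omega$, so that $\omega=\mu$. Since $\mu_\Lambda<\bar\omega$, the index $h$ is active. As $h\ge20$, (12) gives

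$$\sum_j\chi_j\ge\mu U\,(2^{20}-8-2^{34}h2^{-h})\ge0.$$

Suppose next that $\mu<\bar\omega$, so that $\omega=\bar\omega$. Either $h$ is active or $\mu=\mu_\Lambda=10^4p\omega^2$. In both cases $8\mu U\le|I|+8\cdot10^4p\omega^2U$. With $Q=2^{35}\Lambda$, (12) gives

$$
\begin{aligned}
\sum_j\chi_j&\ge-Qmp^2\omega^2+\omega^2\sum_{j\notin I}\big(10^{-5}H_j^2-Qp|H_j|\big)\\
&\ge-10^5Q^2mp^2\omega^2=-10\cdot2^{70}m\Lambda^22^{-\Lambda}\ge-1.
\end{aligned}
$$

The second line minimizes each summand over $|H_j|$.

(iii) *Covering.* Apply Lemma 2 to the cycles in order. Their composition maps $\{|x|\le R\}$ onto a set containing $\{|x|\le R/e\}$. Some $|x_0|\le R$ thus gives $|x_m|=R/e$, and then $|x_m-Tx_m|\ge\bar\omega R/(\sqrt2e)$. The claim follows from (11). $\square$

**Remark 1.** *The hard operators come from two-player games. With $F=\mathrm{Id}-T$ and $J_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$, the map $T$ is full-information pseudo-gradient play. Replacing $T$ by $(1-\epsilon)T$ makes $F$ strongly monotone, and for small $\epsilon$ it keeps half of the final residual, by continuity. Large boxes $\Omega_i$ leave the run unchanged, so Assumptions 1 and 2 can be met.*

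*There is also a zero-sum realization. The proximal-point step of the saddle function $V(x)+\omega\langle x,y\rangle-V(y)$ on $\mathbf C\times\mathbf C$ maps $(x,\mathrm ix)$ to $(Tx,\mathrm iTx)$.*

### 4.2. A Schedule That Attains the Bound up to the Logarithm

To cover $T_{\rm G}$ as well, we use a condition weaker than nonexpansiveness.

**Definition 2.** *Let $\gamma\ge0$, and let $\mathcal M$ be maximally monotone on a Hilbert space. An operator $T$ is $\gamma$-compatible with $\mathcal M$ if*

$$\Big\langle y-Ty-v,\ \frac{y+Ty}2-u\Big\rangle\ge-\gamma\|v\|^2\quad\text{for all }y\text{ and all }(u,v)\in\operatorname{gra}\mathcal M.\tag{13}$$

Let $\mathcal S_T=\{((y+Ty)/2,\ y-Ty)\}_y$. If $T$ is nonexpansive, then $\mathcal S_T$ is the graph of a monotone $\mathcal M$, which is maximal because $\mathrm{Id}+\mathcal M/2$ is onto. In that case $T$ is $0$-compatible with $\mathcal M$, and the zeros of $\mathcal M$ are the fixed points of $T$.

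For an integer $t$, define the cycle

$$\mathcal A_tx=\frac x2+\frac1{2t}\sum_{k=1}^tT^kx.$$

> **Algorithm 1** Periodic averaging.
>
> **Initialization:** $x=x_0$, $\ell=200(1+\gamma)$, and integers $t=p\ge\ell$ and $J\ge0$.
>
> **Update:** repeat $x\leftarrow\mathcal A_px$ exactly $J$ times.
>
> **Termination:** while $t>\ell$, set $t\leftarrow\lceil0.99t\rceil$ and then $x\leftarrow\mathcal A_tx$. Return $x^{(J)}=x$.

In the last phase, $t$ decreases by a factor of at most $0.995$ per cycle. This phase has at most $200\ln p$ cycles and $200p$ evaluations of $T$.

Call $(z,w,\varepsilon)$, with $\varepsilon\ge0$, a *certificate* if $\langle b-w,a-z\rangle\ge-\varepsilon$ for all $(a,b)\in\mathcal S_T\cup\operatorname{gra}\mathcal M$. By (13), $(u,v,\gamma\|v\|^2)$ is a certificate for every $(u,v)\in\operatorname{gra}\mathcal M$. Define

$$\Psi_t(x)=\inf_{\text{certificates}}\Big\{\|w\|^2+\frac{2\varepsilon}t+\frac{\|x-z\|^2}{2t^2}\Big\}.$$

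**Lemma 3.** *Assume (13). For every integer $t\ge2$ and every $t'\in[t,t/0.99]$,*

$$\|x-Tx\|\le(4t+2+\sqrt{2\gamma})\sqrt{\Psi_t(x)},\qquad\Psi_t(\mathcal A_tx)\le(1+2\gamma/t)\Psi_{t'}(x).$$

**Proof.** Fix a certificate $(z,w,\varepsilon)$. Choose $(u,v)\in\operatorname{gra}\mathcal M$ with $u+tv=(x+z)/2$. Put

$$d=x-z,\quad W=tw,\quad\Delta=t(v-w),\quad q=u-z+W,\quad E=t\varepsilon,\quad\Gamma=t\gamma\|v\|^2.$$

Then $\Delta+q=d/2$, and $M:=\langle\Delta,u-z\rangle+E\ge0$. Expanding the squares gives

$$t^2\|v\|^2=\|W\|^2+2E+\tfrac14\|d\|^2-\|q\|^2-2M.\tag{14}$$

(i) Let $\psi$ be the value of this certificate in the definition of $\Psi_t(x)$. By (14), $\|v\|^2\le\psi$, and so $\|x-u\|=\|d/2+tv\|\le2t\sqrt\psi$. Inequality (13) can be written as

$$\|Tx-u+v/2\|^2\le\|x-u-v/2\|^2+2\gamma\|v\|^2.$$

Hence $\|x-Tx\|\le2\|x-u\|+(2+\sqrt{2\gamma})\|v\|$, which proves the first claim.

(ii) For $\alpha\in[0,1]$, put $z_\alpha=z+\alpha(u-z)$, $w_\alpha=w+\alpha(v-w)$, and

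$$E_\alpha=(1-\alpha)^2E+\alpha\Gamma+\alpha(1-\alpha)M\le(1-\alpha)E+\alpha(\Gamma+M).$$

The triple $(z_\alpha,w_\alpha,E_\alpha/t)$ is a certificate, by the identity

$$\langle b-w_\alpha,a-z_\alpha\rangle=(1-\alpha)\langle b-w,a-z\rangle+\alpha\langle b-v,a-u\rangle-\alpha(1-\alpha)\langle v-w,u-z\rangle.$$

Let $d_k=T^kx-z_{k/t}$. For $0\le s<t$, let

$$\alpha_s=(s+\tfrac12)/t,\qquad\pi_s=1-s/t,\qquad o_s=\tfrac12(d_s+d_{s+1})-d.$$

Testing the certificate with parameter $\alpha_s$ at $y=T^sx$ gives

$$\|d_{s+1}\|^2\le\|d_s\|^2+\frac2t\big(E_{\alpha_s}-\langle q+\alpha_s\Delta,d+o_s\rangle\big).\tag{15}$$

We need three elementary sums:

$$\kappa_1=\frac1t\sum_s\pi_s=\frac{t+1}{2t},\qquad\kappa_2=\frac2t\sum_s\pi_s\alpha_s=\frac{(t+1)(2t+1)}{6t^2},\qquad\kappa_3=\frac1t\sum_s\pi_s^2\alpha_s=\frac{(t+1)(t^2+t+1)}{12t^3}.$$

For $t\ge2$ they satisfy

$$\tfrac12\le\kappa_1\le\tfrac34,\qquad\kappa_1^2\le\kappa_2\le\kappa_1\le2\kappa_1^2,\qquad\kappa_2-2\kappa_3=\frac{(t+1)^2(t-1)}{6t^3}\ge\frac16.\tag{16}$$

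For $\mathcal A_tx$ we use the certificate with $\alpha=\kappa_1/2$. The vector $d_+=\mathcal A_tx-z_\alpha$ is the mean of $(d+d_k)/2$ over $k=1,\dots,t$. Also, $\sum_s\|o_s\|^2\le\sum_k\|d_k-d\|^2$. Convexity, the parallelogram law and (15) give

$$
\begin{aligned}
\|d_+\|^2&\le\|d\|^2+\frac1t\sum_s\Big[\pi_sE_{\alpha_s}-\pi_s\langle q+\alpha_s\Delta,d+o_s\rangle-\tfrac14\|o_s\|^2\Big]\\
&\le\|d\|^2+\frac1t\sum_s\Big[\pi_sE_{\alpha_s}-\pi_s\langle q+\alpha_s\Delta,d\rangle+\pi_s^2\|q+\alpha_s\Delta\|^2\Big].
\end{aligned}
$$

Since $q+\alpha_s\Delta=(1-\alpha_s)q+\alpha_sd/2$, its squared norm is at most $\|q\|^2+\alpha_s\|d\|^2/4$. Thus

$$\|d_+\|^2\le\Big(1+\frac{\kappa_3}4\Big)\|d\|^2+\Big(\kappa_1-\frac{\kappa_2}2\Big)E+\frac{\kappa_2}2\big(\Gamma+M-\langle\Delta,d\rangle\big)+\kappa_1\big(\|q\|^2-\langle q,d\rangle\big).\tag{17}$$

Using $\langle\Delta,W\rangle=\langle\Delta,q\rangle-M+E$, we also have

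$$\|tw_\alpha\|^2+2E_\alpha=\|W\|^2+\Big(2-\kappa_1+\frac{\kappa_1^2}2\Big)E+\kappa_1\big(\Gamma+\langle\Delta,q\rangle\big)+\frac{\kappa_1^2}4\big(\|\Delta\|^2-2M\big).\tag{18}$$

Add half of (17) to (18). Bound $\kappa_1^2\|\Delta\|^2$ by $\kappa_2\|\Delta\|^2$ and substitute $\Delta=d/2-q$. The terms $\langle q,d\rangle$ cancel. The coefficients of $\|q\|^2$ and $M$ are $\kappa_2/4-\kappa_1/2$ and $\kappa_2/4-\kappa_1^2/2$, both nonpositive. The coefficient of $\|d\|^2$ is $\frac12-(\kappa_2-2\kappa_3)/16$. By (16),

$$\Psi_t(\mathcal A_tx)\le\|w\|^2+\frac{15\varepsilon}{8t}+\frac{47\|d\|^2}{96t^2}+\frac{\gamma\|v\|^2}t.$$

Let $\psi'$ be the value of $(z,w,\varepsilon)$ at scale $t'$. The first three terms sum to at most $\psi'$, because $0.99^2\ge47/48$. By (14), $\|v\|^2\le2\psi'$. Taking the infimum proves the second claim. $\square$

**Theorem 2.** *Let $T$ be $\gamma$-compatible with $\mathcal M$. Let $0\in\mathcal Mx^*$, $\|x_0-x^*\|\le R$ and $p\ge200(1+\gamma)$. The outputs of Algorithm 1 satisfy*

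$$\sum_{J=0}^\infty\|x^{(J)}-Tx^{(J)}\|^2\le\frac{C(1+\gamma)^2R^2}{p^2}.\tag{19}$$

*If $\gamma=0$, then $\|x^{(J)}-Tx^{(J)}\|\le CR/(p\sqrt{J+1})$ for every $J$.*

**Proof.** Let $x_j=\mathcal A_p^jx_0$ and $O_j^2=\frac1p\sum_{k=1}^p\|T^kx_j-x_j\|^2$. By (13) with $v=0$, the map $T$ does not increase distances to $x^*$. Convexity and the parallelogram law give

$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-O_j^2/4.$$

Hence $\sum_jO_j^2\le4R^2$.

Choose $(u,v)\in\operatorname{gra}\mathcal M$ with $u+pv=x_j$, and let $e_k=T^kx_j-x_j$. Summing (13) over $k$ steps gives

$$k(p-\gamma)\|v\|^2\le-p\langle v,e_k\rangle-\sum_{s<k}\big\langle v,\tfrac12(e_s+e_{s+1})\big\rangle.$$

Averaging over $k=1,\dots,p$ yields $(p-\gamma)\|v\|\le4O_j$. The certificate $(u,v,\gamma\|v\|^2)$ then shows that

$$\Psi_p(x_j)\le2\|v\|^2\le50\,O_j^2/p^2.\tag{20}$$

The values of $t$ in the last phase decrease geometrically and stay above $0.99\ell$, so $\sum2\gamma/t\le3$. The final value is at most $\ell$. Lemma 3 therefore gives

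$$\|x^{(J)}-Tx^{(J)}\|^2\le25e^3\ell^2\,\Psi_p(x_J).$$

With (20), this proves (19). If $\gamma=0$, Lemma 3 with $t=t'=p$ shows that $\Psi_p(x_j)$ is nonincreasing. Hence $\Psi_p(x_J)\le200R^2/(p^2(J+1))$. $\square$

**Corollary 1.** *Let $\mathrm{Res}(p,m)$ be the infimum, over schedules (3), of the worst final residual over firmly nonexpansive maps on Hilbert spaces and starting points within distance one of a fixed point. If $n=pm$ and $m\ge\max\{1,400\ln p\}$, then*

$$\frac{c_*}{\sqrt{np}\,\ln(m+1)}\le\mathrm{Res}(p,m)\le\frac C{\sqrt{np}}.$$

**Proof.** The lower bound is Theorem 1. For $p\ge200$, use Theorem 2 with $\gamma=0$ and $J=\lfloor m/2\rfloor$, and pad the schedule with identity cycles. For $p<200$, the classical bound $1/\sqrt{m+1}$ for $m$ plain iterations suffices. $\square$

### 4.3. Distributed v-GNE Seeking under Partial-Decision Information

Each player can apply $\mathcal A_t$ to its own variables by keeping one running sum. Algorithm 1 with $T=T_{\rm G}$ thus needs no communication beyond that of $T_{\rm G}$.

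**Theorem 3.** *Assume the hypotheses of Lemma 1, and (2) with $\delta>1/(2\beta)$. There is a finite $\gamma$, depending only on $N,\Phi,\beta,\bar\mu$ and $\delta$, with the following property. For every $p\ge200(1+\gamma)$, every $m\ge1$ and every zero $\varpi^*$ of $\mathfrak A+\mathfrak B$, Algorithm 1 applied to $T_{\rm G}$ satisfies*

$$\frac1m\sum_{J=0}^{m-1}\|\varpi^{(J)}-T_{\rm G}\varpi^{(J)}\|_\Phi^2\le\frac{C(1+\gamma)^2\|\varpi_0-\varpi^*\|_\Phi^2}{p^2m}.$$

**Proof.** We verify (13), in the $\Phi$-inner product, for

$$\mathcal M=\Phi^{-1}(\mathfrak A+\mathfrak B+N_{\mathcal E}).$$

The sum $\mathfrak A+N_{\mathcal E}$ is maximally monotone, because $\mathcal E$ meets the relative interior of $\operatorname{dom}\mathfrak A$. In the definition of $\mathcal M$ we may replace $\mathfrak B$ by $P_{\mathcal E}\mathfrak BP_{\mathcal E}$, which is continuous and, by (1), monotone. So $\mathcal M$ is maximally monotone, and $0\in\mathcal M\varpi^*$.

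Let $(u,v)\in\operatorname{gra}\mathcal M$. Write $\Phi v=a+\mathfrak Bu+\eta$, with $a\in\mathfrak Au$ and $\eta\in\mathcal E^\perp$. Since $\mathbf L\mathbf x_u=0$, the first block of $a+\mathfrak Bu$ has the form $\mathcal R^\top h$. Its projection onto the consensus subspace is $(\mathbf 1_N\otimes h)/N$, of norm $\|h\|/\sqrt N$. Therefore $\|h\|\le\sqrt N\|\Phi v\|$. Only the first block of $\eta$ can be nonzero, so

$$\|\eta\|\le(1+\sqrt N)\|\Phi v\|.\tag{21}$$

Put $g=\varpi-T_{\rm G}\varpi$ and $b=\mathfrak B\varpi-\mathfrak Bu$. We have $\Phi g-\mathfrak B\varpi\in\mathfrak A(T_{\rm G}\varpi)$. By monotonicity of $\mathfrak A$, the left side of (13) is at least

$$\tfrac12\langle g-v,g\rangle_\Phi+\langle b-\eta,\varpi-u-g\rangle.\tag{22}$$

Let $\xi=(2\beta\delta)^{-1/2}<1$. By (1),

$$\langle b,\varpi-u\rangle\ge\xi\beta\|b\|^2+(1-\xi)\bar\mu\|\mathbf x-\mathbf x_u\|^2.$$

Young's inequality and $\Phi\succeq\delta I$ give $\xi\beta\|b\|^2-\langle b,g\rangle\ge-\frac\xi2\|g\|_\Phi^2$. Also, $\langle\eta,\varpi-u\rangle\le\|\eta\|\|\mathbf x-\mathbf x_u\|$. So (22) is at least

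$$\frac{1-\xi}2\|g\|_\Phi^2-\Big\langle\frac v2-\Phi^{-1}\eta,g\Big\rangle_\Phi-\frac{\|\eta\|^2}{4(1-\xi)\bar\mu}\ \ge\ -\frac{\|v/2-\Phi^{-1}\eta\|_\Phi^2}{2(1-\xi)}-\frac{\|\eta\|^2}{4(1-\xi)\bar\mu}.$$

By (21), this is at least $-\gamma\|v\|_\Phi^2$ for a constant $\gamma$ as stated. Now apply (19). $\square$

**Remark 2.** *The residual controls the equilibrium conditions, because $\Phi g+\mathfrak B(T_{\rm G}\varpi)-\mathfrak B\varpi\in(\mathfrak A+\mathfrak B)(T_{\rm G}\varpi)$ and $\mathfrak B$ is Lipschitz. Theorem 1 limits every guarantee for (3) that holds for all firmly nonexpansive base operators. It is not asserted for the particular operator $T_{\rm G}$.*

## 5. An Example: Affine Versus Nonlinear Operators

The following schedule shows why affine examples cannot prove Theorem 1. It also shows that success on affine test problems can be misleading. Let $S=2T-\mathrm{Id}$ and $\vartheta_j=2\pi j/(2m+1)$, and take the period-two schedule

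$$x_j=\frac{4T^2x_{j-1}-4(1+\cos\vartheta_j)Tx_{j-1}+2(1+\cos\vartheta_j)x_{j-1}}{2-2\cos\vartheta_j}.\tag{23}$$

**Proposition 1.** *If $T$ is affine and firmly nonexpansive with fixed point $x^*$, then (23) gives*

$$\|x_m-Tx_m\|\le\frac{\|x_0-x^*\|}{2m+1}.$$

*If instead $T=T_{\mu,\mu}$ with $\mu=10^{-12}$, then $\max_{|x_0|\le1}|x_m-Tx_m|$ grows exponentially in $m$.*

**Proof.** In the affine case, translate $x^*$ to $0$. Cycle $j$ is then $(S^2-2\cos\vartheta_j\,S+\mathrm{Id})/(2-2\cos\vartheta_j)$. The product of these factors is $(2m+1)^{-1}\sum_{k=0}^{2m}S^k$. Hence

$$x_m-Tx_m=\frac{x_0-S^{2m+1}x_0}{2(2m+1)},$$

which proves the first claim.

For the second claim, $H_j=2$ and $D_j=1/\sin^2(\vartheta_j/2)$. At least $m\sqrt\mu/40-1$ cycles have $\mu D_j\ge400$. Each remaining cycle has $\chi_j\ge-10^4\mu$. Thus $\sum_j\chi_j\ge10^{-8}m-1$, and Lemma 2 applies. $\square$

## 6. Conclusions

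On firmly nonexpansive maps, predetermined inertia of period $p$ has minimax residual $1/\sqrt{np}$, up to a logarithm, once there are at least $400\ln p$ cycles. No choice of coefficients lets a bounded period improve the exponent of the plain iteration, in contrast with the affine case. For sufficiently large $p$, the gain $\sqrt p$ is also available to distributed v-GNE seeking under Assumptions 1–3, on average over the stopping cycle.

The logarithmic gap is not closed here. The lower bound also does not cover adaptive or random coefficients, or cycles that query points other than the plain iterates, as the extragradient method does.
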